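# Stress Sparsification with and without Orthogonal Ordering Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stress function of graph layout has a term for every pair of nodes, which makes each iteration of stress majorization quadratic. We show that nearly all of these terms can be dropped. Suppose the ideal distances $d_{ij}$ form a metric, the weights are $d_{ij}^{-\alpha}$ with $0\le\alpha\le2$, and the dimension $k$ is fixed. Then a reweighted set of $\tilde O(n\varepsilon^{-\gamma-\theta})$ pairs gives the stress of *every* layout to within a factor $1\pm\varepsilon$. Here $\gamma=\min\{4,\max\{2,k+1-\alpha\}\}$, $\theta>0$ is any constant, and $\tilde O$ hides factors polylogarithmic in $n$ and the aspect ratio. A randomized algorithm finds the pairs in $\tilde O(n^2)$ time, and the exponent $\gamma$ cannot be lowered. For Kamada–Kawai weights in the plane, $\tilde O(n/\varepsilon^2)$ pairs suffice. Prescribing the orthogonal order of a plane layout makes the optimal exponent 2 for all these $\alpha$. For arbitrary weights, $n^2/4$ pairs may be needed even then.

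**Keywords:** graph layout, stress majorization, sparsification, ordering constraints

## 1 Introduction

Many graph layout methods look for node positions whose Euclidean distances match a set of ideal distances. The mismatch is measured by the *stress function* [17], which is commonly minimized by majorization [13]. Dwyer, Koren and Marriott [10] showed that orthogonal ordering constraints can be added to this process at little extra cost. Their iterations still take quadratic time, which they regard as inherent in a function with a term for every pair of nodes. Later methods have gained speed by changing the function, without a bound on how far its value changes.

In this paper we ask how many terms the stress function really needs. We look for a sparse stress function that agrees with the full one, up to a factor $1\pm\varepsilon$, on all layouts at once. Constrained layout calls for this strong guarantee, because constraints can force the drawing far from the unconstrained optimum and a user can change them at any time.

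For metric distances, weights $d_{ij}^{-\alpha}$ with $0\le\alpha\le2$, and fixed dimension $k$, we show that the worst-case number of terms is $n/\varepsilon^{\gamma}$, with $\gamma$ as in Table 1. This holds up to polylogarithmic factors and an arbitrarily small loss in the exponent. The lower bound applies when $n^{-c}\le\varepsilon\le c$ for a constant $c>0$.

| weights | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ | $k=2$, orthogonal order prescribed |
|---|---|---|---|---|---|---|
| Kruskal, $\alpha=0$ | 2 | 3 | 4 | 4 | 4 | 2 |
| Sammon, $\alpha=1$ | 2 | 2 | 3 | 4 | 4 | 2 |
| Kamada–Kawai, $\alpha=2$ | 2 | 2 | 2 | 3 | 4 | 2 |

**Table 1.** The optimal exponent of $1/\varepsilon$ (Theorems 1 and 2).

For plane layouts with the weights of [10], we obtain $\tilde O(n/\varepsilon^2)$ terms after $\tilde O(n^2)$ preprocessing. Each iteration of the constrained solver on the sparse function then takes nearly linear time. The table also shows that the exponent 2, familiar from graph sparsification, can fail for stress, and that ordering constraints restore it in the plane.

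## 2 Background

Several methods avoid the quadratic cost of stress. Khoury et al. [18] use a low-rank approximation within majorization. Gansner, Hu and North [12] replace the long-range terms by an entropy term. Closest to our aim is the sparse stress model of Ortmann, Klimenta and Brandes [19], which keeps the edges of the graph and reweighted pairs between nodes and pivots. It has also been combined with stochastic gradient descent [22]. These methods work well in experiments but do not guarantee the stress of an arbitrary layout. The approximation algorithms of Demaine et al. [9] and Bakshi et al. [1] concern the unconstrained minimum, and their bounds include an additive error $\varepsilon n^2$. We know of no earlier subquadratic approximation of Euclidean stress with relative error on all layouts.

Our notion of approximation comes from the cut and spectral sparsifiers of graphs [4, 20, 3]. On a line with a prescribed total order, stress is a linear least-squares function, so the theorem of Batson, Spielman and Srivastava [3] gives $O(n/\varepsilon^2)$ terms for any weights. Jambulapati et al. [15] obtain nearly linear sparsifiers for sums of symmetric, monotone losses of linear forms, under growth conditions. A stress term in the plane is not of this kind, since it vanishes on a circle. In fact, general sums of such terms cannot be sparsified (Proposition 1), so the relation between weights and distances has to be used.

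We borrow several tools. These are random partitions of metrics [2, 7], classical scaling [21], and the splitting of a low-rank error into tangent and normal parts, as in [8]. The analysis of sampling through covers at many precisions goes back to [6] and is also central to [15]. Our distinction between flat and non-flat pieces at each scale is in the spirit of Jones [16]. The lower bounds adapt a test vector from [3] and the obstruction to sparsifying the AND predicate [11].

## 3 Problem formulation

Let $d$ be a metric on $n\ge2$ nodes. Its *aspect ratio* $\Delta$ is the largest distance divided by the smallest. For an unweighted graph, $\Delta<n$. A *layout* is an $n\times k$ matrix $X$ with rows $X_i$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The *residuals* and the *stress* are

$$\rho_{ij}(X)=\|X_i-X_j\|-d_{ij},\qquad S(X)=\sum_{i<j}w_{ij}\,\rho_{ij}(X)^2,\qquad w_{ij}=d_{ij}^{-\alpha}.$$

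For a set $Z$ of nodes, $S_Z$ is the same sum over the pairs in $Z$, and $R_Z$ is that sum with unit weights. If $Z$ has diameter at most $\lambda$, then $R_Z\le\lambda^\alpha S_Z$.

An *$\varepsilon$-sparsifier* for a set $\mathcal X$ of layouts is a function $\tilde S=\sum_{i<j}\tilde w_{ij}\rho_{ij}^2$, with $\tilde w_{ij}\ge0$, such that

$$|\tilde S(X)-S(X)|\le\varepsilon S(X)\qquad\text{for all }X\in\mathcal X .$$

Its *terms* are the pairs with $\tilde w_{ij}>0$. An *orthogonal order* is a total order of the nodes for each axis. A layout respects it if each coordinate is nondecreasing along the corresponding order.

We fix $k\ge1$, $\alpha\in[0,2]$ and $\theta\in(0,1]$, and all constants may depend on them. Put

$$\gamma(x)=\min\{4,\max\{2,\,x+1-\alpha\}\},\qquad \ell=k-1+\theta,\qquad \Lambda=\log_2(2n\Delta).$$

Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le c\Lambda^cb$ for a constant $c$. We treat two cases together, each with its own exponent $\mu\in[2,4]$:

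- **(A)** $\mathcal X$ is the set of all layouts, and $\mu=\gamma(k+\theta)$.
- **(B)** $k=2$, $\mathcal X$ is the set of layouts that respect one fixed orthogonal order, and $\mu=2+2\theta$.

The next section constructs a sparsifier with $\tilde O(n\varepsilon^{-\mu})$ terms in both cases.

## 4 Algorithm

The algorithm, *sparsify*, is shown in Figure 1. It keeps each pair independently, with a probability computed from three ingredients.

**Clusters.** For any $D>0$ one can sample, in $O(n^2)$ time, a partition of the nodes into sets of diameter at most $D$ that separates each pair $ij$ with probability $O(d_{ij}\log n/D)$ [2, 7]. For each of the $O(\Lambda)$ dyadic ranges $(x/2,x]$ containing a distance, we take $D=O(x\log n)$ large enough that this probability is at most $1/2$ in the range. We then draw $O(\log n)$ partitions and call their parts *clusters*.

With probability at least $1-1/(4n)$, every pair lies in a cluster drawn for its own range, and we assign it to one such cluster. Let $H_C$ be the set of pairs assigned to $C$. Each node lies in $O(\Lambda^2)$ clusters.

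When working in $C$ we take its $D$ as the unit of length. This multiplies all stress values by the same constant, and gives

$$\operatorname{diam}C\le1,\qquad R_C\le S_C,\qquad d_e\gtrsim1\ \text{ and }\ 1\le w_e\lesssim1\quad(e\in H_C).\tag{1}$$

**Scores.** For a set $Z$ of $m$ nodes let $J=I-\mathbf 1\mathbf 1^T/m$, and let $B=-\frac12J(d_{ij}^2)J$ be the matrix of classical scaling. Choose an orthogonal projector $\Pi=\Pi^Z$ of rank at most $2k+4$ such that

$$\Pi\mathbf 1=\mathbf 1,\qquad\|(I-\Pi)B\|\le3\|B-B'\|\quad\text{for all }B'\text{ of rank at most }k.\tag{2}$$

For example, one may project onto the span of $\mathbf 1$ and $k$ dominant eigenvectors of $B$. With the convention $0/0=0$, define

$$N=(I-\Pi)B(I-\Pi),\qquad\nu=\sum_i|N_{ii}|,\qquad\tau_i^Z=\Pi_{ii}+|N_{ii}|/\nu .$$

Then $\tau^Z_i\ge\Pi_{ii}\ge1/m$ and $\sum_i\tau^Z_i\le2k+5$. The scores do not depend on the unit of length.

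**Cells.** Choose $c_1\ge1$ with the following property for every $K\ge1$. In a ball of radius $4\sqrt k$ in $\mathbb R^k$, the points within $1/K$ of a hyperplane can be divided into at most $c_1K^{k-1}$ sets of diameter at most $1/(4K)$. We use $K=(2+8c_1\ln n)^{1/\theta}$, so $2\le K\lesssim1$.

The cluster $C$ is the *cell* of depth 0. A cell of depth $t<\lceil\log_2n\rceil$ is divided by the procedure *split* of Figure 2 into cells of depth $t+1$ and a *remainder*, which is given depth $t$. Empty remainders are ignored. Cells and remainders of depth $t$ have diameter at most $K^{-t}$.

Each new cell takes at least a fraction $1/(8c_1K^{k-1})$ of the nodes left. Hence *split* creates at most $1+8c_1K^{k-1}\ln n\le K^\ell$ cells, and there are at most $K^{\ell t}$ cells of depth $t$. Summing over cells and remainders, and taking $N$ to be the matrix of $C$ itself, we set

$$\tau_i=\sum_{Z\ni i}K^{-\ell\,\mathrm{depth}(Z)}\,\tau_i^Z,\qquad\pi_{ij}=\tau_i+\tau_j+N_{ij}^2/\|N\|^2 .\tag{3}$$

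Thus $\tau_i\ge\tau_i^C\ge1/|C|$, $\ \sum_i\tau_i=O(\Lambda)$, and $\sum_{e\in H_C}\pi_e=O(\Lambda|C|)$.

```
procedure sparsify(d, ε, μ)
  η ← ε / (c Λ^c)            % c is a sufficiently large constant
  draw the clusters and assign the pairs to them
  for each cluster C do
    build the cells and remainders of C using split
    compute π by (3)
    for each pair e in H_C, independently, do
      p_e ← min(1, π_e / η^μ)
      s_e ← 1/p_e with probability p_e, and 0 otherwise
  return the weights s_e · w_e
```

**Fig. 1.** Algorithm to sparsify a stress function.

```
procedure split(Z, t)
  while some v in Z has at least |Z| / (8 c₁ K^(k−1)) nodes of Z,
        itself included, within distance K^(−t−1) / 2 do
    remove these nodes from Z and make them a cell of depth t+1
  return what is left of Z as the remainder
```

**Fig. 2.** Algorithm to divide a cell of depth $t$.

The sample must work for a continuum of layouts, so we show that at each precision there are few essentially different ones. Lemmas 1–4 describe the positions in a layout by a small number of parameters. Lemma 5 does the same for the residuals, and Lemma 6 deduces the sampling bound.

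We begin by pulling in nodes that are drawn very far away. In the next two lemmas $Z$ has $m$ nodes and diameter at most 1, $X$ is restricted to $Z$, and $R=R_Z(X)$.

**Lemma 1.** *There is a node $v\in Z$ with $\sum_j\rho_{vj}^2\le2R/m$. Let $\bar X_j$ be the point of the cube $X_v+[-2,2]^k$ closest to $X_j$. Then $\|X_j-\bar X_j\|\le|\rho_{vj}|$ and $R_Z(\bar X)\le9R$. If $\bar X_j\ne X_j$, then $|\rho_{vj}|>1$.*

*Proof.* The node $v$ exists by averaging. The cube contains the ball of radius 2 about $X_v$, and $d_{vj}\le1$. This gives both claims about $\bar X_j$. Finally, square and sum the inequalities $|\rho_{ij}(\bar X)|\le|\rho_{ij}|+|\rho_{vi}|+|\rho_{vj}|$. □

We call $\bar X$ the *clipped* layout. It respects every orthogonal order that $X$ respects. Translating $X$, we may assume that $\bar X$ has centroid 0, so that $\|\bar X_j\|\le4\sqrt k$. Put

$$Y=(I-\Pi)\bar X,\qquad M_{ij}=\|\bar X_i-\bar X_j\|^2-d_{ij}^2 .$$

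Neither depends on the translation. Write $\Pi=UU^T$, where $U$ has orthonormal columns.

**Lemma 2.** *There are a vector $a$ and a matrix $F$, depending on $X$, such that*

$$M_{ij}=a_i+a_j-2\big(\langle U_i,F_j\rangle+\langle F_i,U_j\rangle+\langle Y_i,Y_j\rangle-N_{ij}\big).\tag{4}$$

*Each of $m\|a\|^2$, $\|F\|^2$, $\|N\|^2$, $\|Y\bar X^T\|^2$ and $\sum_i\|Y_i\|^4/\tau_i^Z$ is $O(R)$.*

*Proof.* Let $E=\bar X\bar X^T-B$ and $a_i=E_{ii}$. Then $M_{ij}=a_i+a_j-2E_{ij}$ and $E\mathbf 1=0$, so

$$\sum_{i,j}M_{ij}^2=2m\|a\|^2+2\Big(\sum_ia_i\Big)^2+4\|E\|^2 .$$

Since $\bar X$ is bounded, $|M_{ij}|=O(|\rho_{ij}(\bar X)|)$. Hence $m\|a\|^2+\|E\|^2=O(R)$.

Take $F=(I-\Pi/2)EU$. Then $\|F\|\le\|E\|$ and

$$E=UF^T+FU^T+YY^T-N,$$

which proves (4). By (2), $\|N\|\le\|(I-\Pi)B\|\le3\|E\|$. Therefore $Y\bar X^T=(I-\Pi)(E+B)$ has norm at most $4\|E\|$. As $Y$ has $k$ columns,

$$\|Y\|^2\le\sqrt k\,\|YY^T\|\le\sqrt k\,\|Y\bar X^T\|=O(\sqrt R).$$

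The diagonal of $E$ gives $\|Y_i\|^2=a_i-2\langle U_i,F_i\rangle+N_{ii}$. It follows first that

$$\nu\le\|Y\|^2+\sqrt m\,\|a\|+2\|U\|\,\|F\|=O(\sqrt R).$$

Since $\|U_i\|^2=\Pi_{ii}$, it then follows that

$$\sum_i\|Y_i\|^4/\tau^Z_i\le3\sum_i\big(ma_i^2+4\|F_i\|^2+\nu|N_{ii}|\big)=O(R).\qquad□$$

Lemma 2 controls only fourth powers of $Y$. The reason is that moving a node off a flat layout changes distances only to second order. A remainder cannot be drawn flat without large stress, and this gives control of squares.

**Lemma 3.** *If $Z$ is a remainder with $m$ nodes, then $\|(I-\Pi^Z)X\|^2\lesssim R_Z(X)/m$ for every layout $X$ of $Z$.*

*Proof.* The claim does not depend on the unit of length, so we take $K^{-\mathrm{depth}(Z)}$ as the unit. By Lemma 1 it suffices to show $\|Y\|^2\lesssim R/m$. Let $\omega$ be the least eigenvalue of $\bar X^T\bar X$. If $\omega>m/(2K^2)$, the claim follows from $\omega\|Y\|^2\le\|Y\bar X^T\|^2=O(R)$.

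Otherwise at least $m/2$ of the points $\bar X_i$ lie within $1/K$ of a hyperplane. By the choice of $c_1$ and the Cauchy–Schwarz inequality, at least $m^2/(4c_1K^{k-1})$ ordered pairs, with $i=j$ allowed, satisfy $\|\bar X_i-\bar X_j\|\le1/(4K)$. Because *split* has stopped, fewer than $m^2/(8c_1K^{k-1})$ ordered pairs satisfy $d_{ij}\le1/(2K)$. Each of the other close pairs has $|\rho_{ij}(\bar X)|\ge1/(4K)$, so $R\gtrsim m^2$. Hence $\|Y\|^2\le\|\bar X\|^2=O(m)\lesssim R/m$. □

From now on we fix a cluster $C$ with $m$ nodes and write $H=H_C$. Layouts with $S_C(X)=0$ need no attention. For any other layout, let $\sigma=\sigma(X)$ be the least integer power of two with $\sigma^2\ge S_C(X)$. The next two lemmas have parameters

$$n^{-3}\le\delta\le\eta\le1,\qquad\eta\ge n^{-1/2},$$

and we abbreviate

$$q=\eta^{2-\mu}\delta^{-2},\qquad u_j=\delta\sqrt{\tau_j},\qquad b_j=\sigma u_j .$$

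**Lemma 4.** *There is a family of $\exp(\tilde O(q))$ subspaces of $\mathbb R^C$, each of dimension $\tilde O(q)$, with the following property. For every $X\in\mathcal X$ there is a matrix $W$, with all columns in one of the subspaces, such that*

$$\|X_j-W_j\|\le2\big(b_j+\sqrt{\eta b_j}\big)\qquad\text{for all }j\in C.$$

*Proof.* We may allow $\tilde O(q)$ exceptional nodes. Adding their coordinate vectors to the subspace makes those rows exact, and multiplies the size of the family by $\exp(\tilde O(q))$.

Fix a depth $t$ and put $\lambda=K^{-t}$. The cells of depth $t$ and the remainders of smaller depth partition $C$ into at most $2\lambda^{-\ell}$ parts. Let $\mathcal W_t$ be the direct sum of the ranges of their projectors. Its dimension is $O(\lambda^{-\ell})$. We write $X=W+P+Q$, with the columns of $W$ in $\mathcal W_t$, as follows.

- On a remainder $Z$, take $P=(I-\Pi^Z)X$ and $Q=0$.
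- On a cell $Z$, clip with $\lambda$ as the unit of length, and take $P=X-\bar X$ and $Q=(I-\Pi^Z)\bar X$.

By Lemmas 1–3, each part satisfies $\sum_{j\in Z}\|P_j\|^2/\tau_j^Z\lesssim R_Z$ and $\sum_{j\in Z}\|Q_j\|^4/\tau^Z_j\lesssim\lambda^2R_Z$. A part of depth $t'\le t$ has $R_Z\le K^{-\alpha t'}S_Z$ and $\tau_j\ge K^{-\ell t'}\tau_j^Z$. Summing over the parts gives

$$\sum_j\frac{\|P_j\|^2}{\tau_j}\lesssim\max\{1,\lambda^{\alpha-\ell}\}\,\sigma^2,\qquad\sum_j\frac{\|Q_j\|^4}{\tau_j}\lesssim\lambda^{2+\alpha-\ell}\sigma^2 .\tag{5}$$

*Case (A).* If $\mu=4$, take $t=0$. Otherwise $\mu=\max\{2,\ell+2-\alpha\}\ge\ell$, and we take the least $t$ with $\lambda\le\eta$. Either way, $\dim\mathcal W_t\lesssim\eta^{-\mu}\le q$, and the sums in (5) are $\tilde O(\eta^{2-\mu}\sigma^2)$ and $\tilde O(\eta^{4-\mu}\sigma^2)$.

A node with $\|P_j\|>b_j$ contributes more than $\delta^2\sigma^2$ to the first sum. A node with $\|Q_j\|>\sqrt{\eta b_j}$ contributes more than $\eta^2\delta^2\sigma^2$ to the second. So there are $\tilde O(q)$ nodes of either kind.

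*Case (B).* Here $\ell=1+\theta$. Take the least $t$ with $\lambda\le\eta^2$. This depth is available because $\eta^2\ge1/n$. Then $\dim\mathcal W_t\lesssim\eta^{-\mu}\le q$, and the sums in (5) are $\tilde O(\eta^{-\mu}\sigma^2)$ and $\tilde O(\eta^{4-\mu}\sigma^2)$. The second sum is used as before.

Let $C'=\{j:b_j\le\eta^3\}$. This set is determined by a threshold on $\tau_j$, so it takes at most $m+1$ values. A node of $C'$ with $\|P_j\|^2>\eta b_j$ has $\|P_j\|^2>b_j^2/\eta^2$, and contributes more than $\delta^2\sigma^2/\eta^2$ to the first sum. There are $\tilde O(q)$ such nodes, so the restriction of $\mathcal W_t$ serves on $C'$.

Outside $C'$ we have $\sqrt{\eta b_j}>\eta^2$, and we use the order. Clip $X$ on the whole of $C$. By Lemma 1 and $b_j\ge\sigma\delta/\sqrt m$, at most $2\delta^{-2}$ nodes move by more than $b_j$. Now round each coordinate down to a multiple of $\eta^2/2$, which moves each node by at most $\eta^2$. Each column becomes a step function along its prescribed order, with $O(\eta^{-2})$ steps. The columns therefore lie in the span of the indicators of $O(\eta^{-2})$ initial segments of the two orders. There are $\exp(\tilde O(q))$ such spans. We restrict this span to $C\setminus C'$ and take its direct sum with the subspace used on $C'$. □

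We now turn to the normalized residuals

$$r_e(X)=\sqrt{w_e}\,|\rho_e(X)|/\sigma\qquad(e\in H),$$

which satisfy $\|r\|\le1$. Apply Lemmas 1 and 2 to $Z=C$, and define $z_i\ge0$ and $g=g(X)$ by

$$z_i^2=\frac{ma_i^2+\|F_i\|^2+\|Y_i\|^4/\tau_i+m\rho_{vi}^2}{\sigma^2},\qquad g_{ij}=z_i\sqrt{\tau_j}+z_j\sqrt{\tau_i}+\frac{|N_{ij}|}{\|N\|}.$$

Those lemmas give $\|z\|=O(1)$. Every term of (4) is $O(\sigma g_{ij})$. For the term in $Y$, this follows from $\|Y_i\|^2\le\sigma z_i\sqrt{\tau_i}$ and the inequality of arithmetic and geometric means. For $e=ij\in H$ we also have $|\rho_e|\le|M_e|/d_e+|\rho_{vi}|+|\rho_{vj}|$. So by (1),

$$r_e\lesssim g_e=O(\sqrt{\pi_e}),\qquad\|g\|\lesssim1 .\tag{6}$$

**Lemma 5.** *The layouts in $\mathcal X$ with $S_C>0$ can be divided into $\exp(\tilde O(q))$ classes so that, for $X,X'$ in the same class and every $e\in H$,*

$$|r_e(X)-r_e(X')|\lesssim\xi_e,\qquad\text{where }\ \xi_e=\delta\sqrt{\pi_e}+\eta\big(g_e(X)+g_e(X')\big).$$

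*Proof.* We first define the classes. Call $\sigma$ *small* if $\sigma\le\eta$, *large* if $\sigma\ge n^4$, and *medium* otherwise. Let $T=\{i:z_i>\delta\}$, so that $|T|=O(\delta^{-2})$. Layouts in one class must agree in the following data:

- the type of $\sigma$, and its value if it is medium;
- the set $T$ and the subspace given by Lemma 4;
- up to an error $\delta$, the bounded quantities $\|N\|/\sigma$, and $\sqrt m\,a_i/\sigma$ and $F_i/\sigma$ for $i\in T$.

This gives $\exp(\tilde O(q))$ classes, which we refine once more.

Enlarge the subspace by the range of $\Pi^C$ and the coordinate vectors of $T$. Put $\beta_j=b_j$ for $j\in T$, and $\beta_j=b_j+\sqrt{\eta b_j}$ otherwise. Outside $T$ we have $\|X_j-\bar X_j\|\le\sigma z_j/\sqrt m\le b_j$. Hence each of $X$ and $Y$ is within $O(\beta_j)$, in every row $j$, of a matrix with columns in the enlarged subspace. Write $\hat Y=Y/\sqrt\sigma$, and consider the following matrices and row tolerances:

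- for large $\sigma$, the matrix $X/\sigma$ with tolerance $u_j$;
- for medium $\sigma$, both $X$ and $Y$ with tolerance $\beta_j$;
- for small $\sigma$, the matrix $\hat Y$ with tolerance $\sqrt{\eta u_j}$.

Measure a matrix by the largest ratio of a row's length to its tolerance. We have $n^{-4}\le u_j\lesssim1$. Hence $\beta_j/\sigma\le2u_j$ for large $\sigma$, and $\beta_j/\sqrt\sigma\lesssim\sqrt{\eta u_j}$ for small $\sigma$. So in this norm each listed matrix is within $\tilde O(1)$ of a fixed space of dimension $\tilde O(q)$. Its norm is at most $2^{O(\Lambda)}$, because $\|X_j\|\le4\sqrt k+\sigma$ and $\|\hat Y_j\|\lesssim1$.

In a normed space of dimension $p$, a ball of radius $x$ is covered by $(1+2x)^p$ unit balls. We may therefore split each class into $\exp(\tilde O(q))$ classes, within which corresponding rows of the listed matrices differ by $\tilde O(1)$ times their tolerance.

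Now let $X,X'$ be in one class, let $e=ij\in H$, and mark the quantities of $X'$ by primes. By (1) it suffices to prove $|\rho_e/\sigma-\rho_e'/\sigma'|\lesssim\xi_e$. Note that $u_i,u_j\le\xi_e$.

*Large $\sigma$.* The lengths of $e$ in $X/\sigma$ and $X'/\sigma'$ differ by $\tilde O(u_i+u_j)$. Both $d_e/\sigma$ and $d_e/\sigma'$ are at most $u_i$. This proves the claim.

For the other two types we use (4). For every node $i$, the values of $\sqrt m\,a_i/\sigma$ and of $F_i/\sigma$ in the two layouts differ by at most $2\delta$. This holds by construction on $T$, and outside $T$ because both have norm at most $\delta$. With $h_i=\max\{\|\hat Y_i\|,\|\hat Y'_i\|\}$ we obtain

$$\Big|\frac{M_e}{\sigma}-\frac{M'_e}{\sigma'}\Big|\lesssim\delta\sqrt{\pi_e}+h_i\|\hat Y_j-\hat Y'_j\|+h_j\|\hat Y_i-\hat Y'_i\| .\tag{7}$$

Moreover $h_i^2\le\max\{z_i,z_i'\}\sqrt{\tau_i}$, so

$$h_i\sqrt{\eta u_j}\le\Big(\eta\max\{z_i,z'_i\}\sqrt{\tau_j}\cdot\delta\sqrt{\tau_i}\Big)^{1/2}\le\xi_e .\tag{8}$$

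The same holds with $i$ and $j$ exchanged.

*Small $\sigma$.* By (8), the right side of (7) is $\tilde O(\xi_e)$. All residuals in $C$ are at most $\sigma\le\eta$ in absolute value, so clipping moves no node and $M_e=2d_e\rho_e+\rho_e^2$. Thus $\rho_e/\sigma$ differs from $M_e/(2d_e\sigma)$ by $\rho_e^2/(2d_e\sigma)\lesssim\eta g_e$. The same holds for $X'$, and the claim follows.

*Medium $\sigma$.* Now $\sigma=\sigma'$, and the tolerance on positions gives

$$|\rho_e-\rho'_e|\lesssim\beta_i+\beta_j .\tag{9}$$

There are three possibilities.

1. In one of the two layouts, $|\rho_e|>d_e/2$ or clipping moves an end of $e$. Then $\sigma(g_e+g'_e)\gtrsim1$, by (6) or by Lemma 1. Hence $\eta\lesssim\sigma\xi_e$. Since $\beta_i+\beta_j\le2(b_i+b_j+\eta)$, the claim follows from (9).

2. One end of $e$, say $i$, has $\sqrt\sigma\,h_i\ge1$. If $i\notin T$, then $b_i\ge\sigma h_i^2\ge1\ge\eta$. So $\beta_i\le2b_i$, whether or not $i\in T$. By (8), $\beta_j\le b_j+\sigma h_i\sqrt{\eta u_j}\le2\sigma\xi_e$. Again the claim follows from (9).

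3. Neither of these holds. Then
$$h_i\|\hat Y_j-\hat Y_j'\|\lesssim h_i\big(\sqrt\sigma\,u_j+\sqrt{\eta u_j}\big)\le2\xi_e,$$
and likewise with $i$ and $j$ exchanged. So (7) gives $|M_e-M'_e|\lesssim\sigma\xi_e$. Finally, $M_e-M'_e=(\rho_e-\rho'_e)(2d_e+\rho_e+\rho_e')$, and the last factor is at least $d_e\gtrsim1$. □

We can now analyze the sample in one cluster. Let $p_e$ and $s_e$ be as in Figure 1, and write $\|x\|_s^2=\sum_{e\in H}s_ex_e^2$.

**Lemma 6.** *Let $n^{-1/2}\le\eta\le1$, and let $c_2$ be any constant. With probability at least $1-2^{-c_2\Lambda}$, all $X\in\mathcal X$ satisfy*

$$\Big|\sum_{e\in H}(s_e-1)\,w_e\rho_e(X)^2\Big|\lesssim\eta\,S_C(X).$$

*Proof.* We must show that $\big|\|r\|_s^2-\|r\|^2\big|\lesssim\eta$. For a fixed vector $f\ge0$, Bernstein's inequality gives, with probability at least $1-2\exp(-x)$,

$$\Big|\sum_e(s_e-1)f_e\Big|=O\bigg(\Big(x\sum_{p_e<1}\frac{f_e^2}{p_e}\Big)^{1/2}+x\max_{p_e<1}\frac{f_e}{p_e}\bigg).\tag{10}$$

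Apply this first, with $x=O(\Lambda)$, to $\sum_es_eN_e^2/\|N\|^2$ and to the $m$ sums $\sum_{j:\,ij\in H}s_{ij}\tau_j$. Their means are $\tilde O(1)$, and their terms with $p_e<1$ are at most 1. So, except with half the allowed failure probability, all these sums are $\tilde O(1)$. Since $\|z\|=O(1)$, it follows that $\|g(X)\|_s\lesssim1$ for every $X$.

Let $t^*=\lfloor3\log_2n\rfloor$ and $\delta_t=2^{-t}$. For $1\le t\le t^*$ apply Lemma 5 with parameters $\delta_t$ and $\max\{\delta_t,\eta\}$. This gives $\exp(\tilde O(\eta^{2-\mu}\delta_t^{-2}))$ classes. Fix a representative of each, independently of the sample.

Given $X$, let $X^t$ be its representative at level $t$, and write $r=r(X)$ and $r^t=r(X^t)$. For a suitable $L\lesssim1$, independent of $X$, put

$$\kappa^t_e=L\delta_t\sqrt{\pi_e},\qquad G=L\eta\Big(g(X)+\sum_tg(X^t)\Big).$$

By Lemma 5 and (6), we have $r\le\kappa^0$ and $|r-r^t|\le\kappa^t+G$ in every coordinate. Also $\|G\|\lesssim\eta$ and $\|G\|_s\lesssim\eta$.

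Next we build approximations $0=y^0\le y^1\le\dots\le y^{t^*}$ to $r$. If $y^{t-1}_e>\kappa^t_e/\eta$, we call $e$ *frozen* at step $t$ and put $y_e^t=y_e^{t-1}$. Such a pair stays frozen. Otherwise $y^t_e$ is the point of the interval $[y_e^{t-1},\,y_e^{t-1}+2\kappa_e^t]$ closest to $r^t_e-\kappa^t_e$.

Induction gives $y^t\le r+G$, so $\|y^t\|\lesssim1$. Since $\kappa^{t-1}=2\kappa^t$, induction also gives $y^t_e\ge r_e-G_e-2\kappa^t_e$ as long as $e$ is not frozen. If $e$ first freezes at step $t$, then $2\kappa_e^{t-1}<4\eta y_e^{t-1}$. Hence $y=y^{t^*}$ satisfies

$$|r-y|\le G+2\kappa^{t^*}+4\eta y .\tag{11}$$

Let $f^t_e=(y^t_e)^2-(y_e^{t-1})^2$. Then $0\le f_e^t\le4\kappa^t_ey^t_e$, and $f_e^t\ne0$ implies $y_e^t\le3\kappa_e^t/\eta$. Therefore

$$\sum_{p_e<1}\frac{(f_e^t)^2}{p_e}\lesssim\delta_t^2\eta^\mu,\qquad\max_{p_e<1}\frac{f_e^t}{p_e}\lesssim\delta_t^2\eta^{\mu-1}.$$

The vector $f^t$ depends only on $X^1,\dots,X^t$, so it takes $\exp(\tilde O(\eta^{2-\mu}\delta_t^{-2}))$ values as $X$ varies. Apply (10) to each value, with $x=\tilde O(\eta^{2-\mu}\delta_t^{-2})$ large enough for a union bound over all values and levels. Both terms in (10) are then $\tilde O(\eta)$. Summing over $t$ gives $\big|\|y\|_s^2-\|y\|^2\big|\lesssim\eta$ for all $X$. In particular, $\|y\|_s\lesssim1$.

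Finally, $\pi_e\lesssim1$ and $s_e\pi_e\lesssim1$, so both norms of $\kappa^{t^*}$ are $\tilde O(n^{-2})$. By (11), both norms of $r-y$ are $\tilde O(\eta)$. The triangle inequality completes the proof. □

Adding up the clusters gives our main result.

**Theorem 1.** *Fix $k\ge1$, $\alpha\in[0,2]$ and $\theta\in(0,1]$. Let $d$ be a metric on $n$ nodes, let $w_{ij}=d_{ij}^{-\alpha}$, and let $0<\varepsilon<1$. Each of the following holds with probability at least $1-1/n$.*

*(a) With $\mu=\gamma(k+\theta)$,* sparsify *returns an $\varepsilon$-sparsifier for all layouts in $\mathbb R^k$ that has $\tilde O(n\varepsilon^{-\gamma(k+\theta)})$ terms.*

*(b) Let $k=2$, and fix an orthogonal order in advance. With $\mu=2+2\theta$,* sparsify *returns an $\varepsilon$-sparsifier for the layouts respecting that order that has $\tilde O(n\varepsilon^{-2-2\theta})$ terms.*

*Proof.* Condition on every pair having been assigned to a cluster. The expected number of terms is at most $\eta^{-\mu}\sum_CO(\Lambda|C|)\lesssim n\varepsilon^{-\mu}$. By the Chernoff bound, the actual number obeys a bound of the same order, except with probability $1/(4n)$.

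If $\eta<n^{-1/2}$, every $p_e$ is 1 and the output is exact. Otherwise apply Lemma 6 to each of the $O(n\Lambda^2)$ clusters, with total failure probability at most $1/(4n)$. Its conclusion does not depend on the unit of length. The sets $H_C$ partition the pairs, and each pair lies in $O(\Lambda^2)$ clusters. Hence

$$|\tilde S(X)-S(X)|\lesssim\eta\sum_CS_C(X)\lesssim\eta\,S(X)\qquad(X\in\mathcal X).$$

The hidden factor does not depend on $\eta$. So the error is at most $\varepsilon S(X)$ when the constant $c$ in Figure 1 is large enough. □

Note that $\gamma(k+\theta)\le\gamma(k)+\theta$. For $k=\alpha=2$ we may take $\theta=1$, and (a) gives $\tilde O(n/\varepsilon^2)$ terms with no loss in the exponent. In (b), the algorithm does not need to know the order.

### 4.1 Running time

We count arithmetic operations on real numbers, given the distance matrix. The procedure *split* takes $O(m^2)$ time on a cell with $m$ nodes, if each node keeps a count of the nearby nodes that remain.

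A projector satisfying (2) can be found without computing eigenvectors. If $m\le2k+4$, take $\Pi=I$. Otherwise project onto the span of $\mathbf 1$ and the columns of $B\Gamma$, where $\Gamma$ is an $m\times(2k+3)$ standard Gaussian matrix. By [14, Theorem 10.5], the expectation of $\|(I-\Pi)B\|$ is at most $\sqrt2$ times the distance from $B$ to the matrices of rank at most $k+1$. So (2) holds with probability more than $1/2$.

We keep the best of $O(\Lambda)$ trials, each of which takes $O(m^2)$ time. Then (2) holds for all cells and remainders, except with probability $1/(4n)$, and the proof of Theorem 1 leaves room for this. For each random partition, the cells of one depth are disjoint, and so are the remainders. The total time is therefore $\tilde O(n^2)$.

For metrics given by their entries, quadratic time is necessary. Take $n$ equally spaced points on a circle, and increase one randomly chosen distance so slightly that the triangle inequalities still hold. Only that pair has a nonzero residual in the original layout, so every sparsifier for all plane layouts must contain it. An algorithm that reads $o(n^2)$ entries and returns $o(n^2)$ terms misses it with probability $1-o(1)$.

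### 4.2 Lower bounds

The exponents in Theorem 1 are optimal, apart from $\theta$. To show this we move one node a long way and its neighbors in the sparsifier a short way. The sparsifier then overestimates the effect of the short moves.

**Theorem 2.** *Fix $k\ge1$ and $\alpha\in[0,2]$, and let $w_{ij}=d_{ij}^{-\alpha}$. There is a constant $c>0$ such that the following hold whenever $n^{-c}\le\varepsilon\le c$.*

*(a) For some metric on $n$ nodes with $\Delta=O(n)$, every $\varepsilon$-sparsifier for all layouts in $\mathbb R^k$ has $\Omega\big(n\varepsilon^{-\gamma(k)}/\log(1/\varepsilon)\big)$ terms.*

*(b) Let $k=2$ and let $n$ be a square. For some metric with $\Delta=O(n)$ and some orthogonal order, every $\varepsilon$-sparsifier for the layouts respecting that order has $\Omega(n/\varepsilon^2)$ terms.*

*Proof.* Suppose a sparsifier has $nt/2$ terms. We may assume $t\le\varepsilon^{-4}\le n^{4c}$. Taking $c$ small also forces $n$ to be large. Some node $i$ shares terms with a set $T$ of at most $t$ nodes. For $0<\eta\le1/2$, define vectors $h^\pm$ that equal 1 at $i$, $\mp\eta$ on $T$, and 0 elsewhere. The values $|h^+_j-h^+_l|$ and $|h^-_j-h^-_l|$ differ only on pairs joining $i$ to $T$.

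*Part (a) when $\gamma=\gamma(k)>2$.* Put $p=k-1$. Then $p>\alpha$ and $\gamma=\min\{4,p+2-\alpha\}$. Take $n$ points $P_j$ from the grid of spacing $1/\lceil n^{1/p}\rceil$ in $[0,1]^p$, with their Euclidean distances. Each point has $O(nx^p)$ others within distance $x$. Hence $\sum_lw_{jl}=\Theta(n)$ for every $j$, while $\sum_{j\in T}w_{ij}=O(tn^{\alpha/p})=o(n)$.

In a layout with rows $(P_j,h_j)$, the squared residual of the pair $jl$ is $\phi(d_{jl},|h_j-h_l|)$, where

$$\phi(x,h)=\big(\sqrt{x^2+h^2}-x\big)^2\le\min\{h^2,\,h^4/x^2\}.$$

For $0\le x\le\sqrt p$ and $1/2\le h\le3/2$, both $\phi$ and $\partial\phi/\partial h$ are $\Theta(1)$. Lifting only $i$ to height 1 therefore shows that $\sum_{j\in T}\tilde w_{ij}=\Omega(n)$.

Let $X^\pm$ be the layouts with heights $h^\pm$. Then $\tilde S(X^+)-\tilde S(X^-)=\Omega(\eta n)$, whereas $S(X^+)-S(X^-)=o(\eta n)$. Consequently

$$\eta n=O\big(\varepsilon\,(S(X^+)+S(X^-))\big).$$

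The pairs containing $i$ contribute $O(n)$ to $S(X^\pm)$. Summing over dyadic distances $x\le2\sqrt p$, the other pairs containing a given node of $T$ contribute

$$O\Big(\sum_xn\,x^{p-\alpha}\min\{\eta^2,\eta^4/x^2\}\Big)=O\big(n\eta^\gamma\log(1/\eta)\big).$$

All remaining residuals vanish. Thus $\eta=O\big(\varepsilon(1+t\eta^\gamma\log(1/\eta))\big)$. Taking $\eta$ to be a large constant times $\varepsilon$ gives $t=\Omega(\varepsilon^{-\gamma}/\log(1/\varepsilon))$.

*Quadratic forms.* The two remaining claims reduce to the following situation. A form $\sum c_{jl}(h_j-h_l)^2$, with $c_{jl}\ge0$, is approximated within $1\pm\varepsilon$ by a form whose coefficients $\tilde c_{jl}$ are supported on the terms of the sparsifier. All row sums of $(c_{jl})$ are $\Theta(A)$ for some $A$. Any set of at most $t$ entries in a row carries at most a quarter of its sum.

The indicator vector of $i$ gives $\sum_{j\in T}\tilde c_{ij}\ge\frac12\sum_jc_{ij}$. Comparing $h^+$ with $h^-$ then gives

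$$\eta\sum_jc_{ij}\le4\eta\sum_{j\in T}(\tilde c_{ij}-c_{ij})=O\big(\varepsilon A(1+t\eta^2)\big).$$

Choosing $\eta$ as before yields $t=\Omega(\varepsilon^{-2})$.

*Part (a) when $\gamma(k)=2$.* Take all distances equal to 1. Place node $j$ at $xh_j$ on a line, divide the stress by $x^2$, and let $x\to\infty$. This gives the situation above with $c_{jl}=1$.

*Part (b).* Take the $\sqrt n\times\sqrt n$ grid in the unit square, rotated slightly so that no two points share a coordinate. Use its Euclidean metric and its orthogonal order. Moving each node $j$ horizontally by $xh_j$ preserves the order when $x$ is small. Dividing the stress by $x^2$ and letting $x\to0$ gives $c_{jl}=w_{jl}\cos^2\psi_{jl}$, where $\psi_{jl}$ is the angle of the pair to the horizontal.

At each dyadic scale $y$ between the grid spacing and 1, every node has $\Theta(ny^2)$ others at distance $\Theta(y)$. A constant fraction of them have $\cos^2\psi\ge1/4$. So $A=n$ for $\alpha<2$, and $A=n\log n$ for $\alpha=2$. At most $t$ entries of a row sum to $O(tn^{\alpha/2})$ in the first case and to $O(n\log(2+t))$ in the second. For small $c$, this is at most a quarter of the row sum. □

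The layouts in part (a) vary along one axis only. That bound therefore survives when suitable orders are prescribed on all the other axes. For unit weights in the plane, ordering one axis leaves the exponent at 3, and ordering both lowers it to 2.

Finally, some assumption on the weights is necessary.

**Proposition 1.** *For every even $n$ there are a Euclidean metric, weights $w_{ij}\in\{0,1\}$ and an orthogonal order in the plane with the following property. For every $\varepsilon<1$, each $\varepsilon$-sparsifier for the layouts respecting the order has $n^2/4$ terms.*

*Proof.* Take two rays from the origin, at angles $45^\circ$ and $45^\circ+\psi$. Put red nodes on the first at radii $1,\dots,n/2$, and blue nodes on the second at radii $n/2+1,\dots,n$. Use their Euclidean distances. Give weight 1 to the red–blue pairs and weight 0 to the others.

Reflecting one red node in the blue line keeps the stress zero, but changes its distance to every other red node. So a sparsifier has no red–red terms, and likewise no blue–blue terms.

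Now reflect one red node in the blue line and one blue node in the red line. The angle between these two becomes $3\psi$, and every other red–blue angle remains $\psi$. This pair alone contributes to the stress, so it must be a term.

For small $\psi>0$, both coordinates increase with the radius in all these layouts. They therefore respect a common orthogonal order. □

## 5 Applications

### 5.1 Constrained stress majorization

A sparsifier for all layouts can be computed before any constraints are known.

**Corollary 1.** *Let $\tilde S$ be a sparsifier as in Theorem 1(a), and let $\mathcal F$ be any set of layouts, possibly chosen after $\tilde S$. If $X\in\mathcal F$ satisfies $\tilde S(X)\le c\inf_{\mathcal F}\tilde S$, then*

$$S(X)\le c\,\frac{1+\varepsilon}{1-\varepsilon}\,\inf_{\mathcal F}S .$$

*Proof.* We have $(1-\varepsilon)S(X)\le\tilde S(X)$ and $\inf_{\mathcal F}\tilde S\le(1+\varepsilon)\inf_{\mathcal F}S$. □

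This covers level constraints for directed graphs, general separation constraints, and non-convex requirements such as the absence of overlaps.

Since $\tilde S$ is itself a stress function, the method of [10] applies to it. For $k=\alpha=2$ its matrices have $\tilde O(n/\varepsilon^2)$ nonzero entries, so the gradient and the step sizes take that much time.

Projection onto the level constraints takes $O(n\log n)$ time. By an exchange argument, the closest feasible point keeps the current order within each level. It can therefore be found by sorting, followed by linear-time isotonic regression on a chain [5].

Each gradient-projection iteration thus costs $\tilde O(n/\varepsilon^2)$ instead of $\Theta(n^2)$. Majorization remains a local method, and we do not claim that its runs on $S$ and $\tilde S$ end in the same layout.

### 5.2 Comparing layouts

Stress is also used to score drawings made by other methods or edited by a user. Once the sparsifier of Theorem 1(a) is built, the distance matrix can be discarded. Any number of layouts can then be scored within $1\pm\varepsilon$, each in time proportional to the number of terms, even if later layouts depend on earlier scores. The guarantee covers all multiples of a layout, so it also holds for the stress after optimal rescaling.

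## 6 Conclusion and Further Work

For metric distances, weights $d_{ij}^{-\alpha}$ with $0\le\alpha\le2$, and fixed dimension, nearly linearly many terms approximate the stress of every layout. We have determined the optimal exponent of the accuracy, and shown how an orthogonal order changes it in the plane.

The polylogarithmic factors in our bounds are large, and we have not tested the sampling scheme in practice. We do not know whether the dependence on the aspect ratio can be removed, or what the exponent is in general under an orthogonal order in three or more dimensions. It also remains open whether a sparsifier can be built in subquadratic time when the input is a sparse graph rather than a distance matrix.
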